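\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning Whittle Indices in a Latent Markovian Environment: Convergent Without Memory, Undecidable With Any}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with Whittle Indices (QWI) learns a priority rule for a restless bandit from data. In the MARBLE model, where a latent Markov chain modulates all arms, QWI has been analyzed with a simulator of the averaged dynamics. The asynchronous algorithm, which learns from its own $\varepsilon$-greedy trajectory, was left open. We settle its convergence by a dichotomy in the latent chain. If the chain is i.i.d., QWI converges to the averaged Whittle indices under strict average indexability. For every other ergodic chain with rational entries, even one with two states, the learned indices can follow any switching network, can oscillate forever with probability one, and can carry out any terminating computation with probability one. Consequently, almost sure convergence is undecidable, and no algorithm separates instances where QWI almost surely learns a nearly optimal policy from those where it almost surely learns a nearly worthless one. These results concern the actual stochastic iterates, started from zero, under all standard step sizes. They hold for two arms, even when all regimes have the same Whittle indices and the Whittle policy is exactly optimal.
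\end{abstract}

\section{Introduction}

Many scheduling and recommendation problems require choosing $M$ of $N$ evolving processes to serve in each period. The Restless Multi-Armed Bandit (RMAB) is the standard model for them. Exact optimization is PSPACE-hard \cite{PT}, so one usually serves the arms with the largest Whittle indices \cite{Whittle,WW}. When the dynamics are unknown, Q-learning with Whittle Indices (QWI) estimates the indices by a two-timescale recursion, with convergence guarantees for stationary arms \cite{AB,Robledo}.

In applications, the arms are often exposed to common conditions that the learner does not observe. Amiri, Avrachenkov, El Mimouni, and Magn\'usson \cite{MARBLE}, building on \cite{AM}, model these by a latent Markov chain and call the resulting framework MARBLE. They ask whether classical index learning still converges there. Their positive answer, under Markov-Averaged Indexability (MAI), concerns a synchronous algorithm that samples transitions from a simulator of the averaged arm. They leave asynchronous QWI to future work. This is the version available to a learner without a model, and the version in which decisions can become correlated with the hidden regime.

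Under a fixed behavior policy, Q-learning with hidden state converges, subject to ergodicity conditions, to a limit that depends on that policy \cite{SJJ,Chandak}. When behavior follows the estimates, oscillation and poor limits are known under partial observation and function approximation \cite{Gordon,PP,GT}. Gopalan and Thoppe \cite{GT} explain such effects by differential inclusions, and cycles have recently been established for coarse Q-learning \cite{Coarse}. These examples leave open how complicated the dynamics can be, and whether a checkable condition could characterize success. Undecidability is known for deterministic systems, including piecewise-constant flows \cite{AMP}, piecewise-affine maps \cite{Blondel}, and replicator dynamics \cite{AFP}. Those results do not transfer directly to a sampled algorithm, whose early iterations can destroy any encoded input and whose noise never stops.

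We show that the answer for asynchronous QWI depends on whether the latent chain has any memory. Without memory, strict MAI gives convergence, and in general the asymptotic error is at most linear in the memory. With any memory, the indices can be made to follow an arbitrary switching network. We use this to make QWI compute the output of any halting Turing machine almost surely. It follows that no algorithmically checkable condition characterizes when QWI succeeds.

The proof has two main new ingredients. The first is a pair of arms that realizes a prescribed network exactly, through the budget constraint alone. The second shows that the sampling noise resolves every unstable tie, at all sufficiently late times. The latter is related in spirit to Pemantle's theorem on unstable points \cite{Pemantle}. From the theory of computation we borrow two-phase clocked simulation \cite{Branicky}, the Cantor encoding of stacks \cite{SS}, and Hooper's method of recursive restarts \cite{Hooper,KO,SMART}.

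\section{Preliminaries}

\subsection{The restless multi-armed bandit}

Each of $N$ arms has its own finite state set and two actions, $1$ (active) and $0$ (passive). Exactly $M$ arms are active at each time, where $1\le M<N$. The value of a policy is its expected total reward from the given initial state, discounted by $\gamma\in(0,1)$. All norms are maximum norms.

For one arm with kernel $p$, rewards $|r|\le R$, and subsidy $\lambda$, the Q-function solves
\begin{align*}
Q_\lambda(s,a)={}&r(s,a)+\lambda(1-a)\\
&+\gamma\sum_{s'}p(s'\mid s,a)\max_{a'}Q_\lambda(s',a').
\end{align*}
It is continuous and piecewise linear in $\lambda$, with finitely many pieces. For zero rewards and any kernel, the solution is
\begin{equation}\label{eq:Q0}
Q^0_\lambda(s,a)=\lambda(1-a)+\gamma\lambda^+/(1-\gamma).
\end{equation}
In general $\|Q_\lambda-Q^0_\lambda\|\le R/(1-\gamma)$. Hence the action gap $f_z(\lambda)=Q_\lambda(z,1)-Q_\lambda(z,0)$ equals $-\lambda+O(1)$.

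\begin{definition}[Strict indexability]
An arm is \emph{strictly indexable} if each $f_z$ has exactly one zero $\lambda_\star(z)$, the Whittle index of state $z$.
\end{definition}

Uniqueness of this zero implies ordinary indexability, and it is also used in the convergence proof of \cite{MARBLE}. By piecewise linearity, a strictly indexable arm has a \emph{margin} $\kappa>0$ such that
\begin{equation}\label{eq:margin}
\frac{f_z(\lambda)}{\lambda_\star(z)-\lambda}\ge\kappa\quad\text{for all $z$ and }\lambda\ne\lambda_\star(z).
\end{equation}

\subsection{Asynchronous Q-learning with Whittle indices}

For each arm $i$ and reference state $z$, QWI \cite{Robledo,MARBLE} keeps a table $Q^{i,z}_k$ and an index estimate $\lambda^i_k(z)$. Omitting $i$, the observed transition $(S_k,A_k,R_k,S_{k+1})$ gives the target
\[
Y^z_k=R_k+\lambda_k(z)(1-A_k)+\gamma\max_aQ^z_k(S_{k+1},a)
\]
and the updates
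\begin{align}
Q^z_{k+1}(S_k,A_k)&=(1-\alpha_k)Q^z_k(S_k,A_k)+\alpha_kY^z_k,\label{eq:Q}\\
\lambda_{k+1}(z)&=\lambda_k(z)+\beta_kD_{k+1}(z).\label{eq:lambda}
\end{align}
Here $D_k(z)=Q^z_k(z,1)-Q^z_k(z,0)$, and unvisited entries are unchanged. The \emph{greedy policy} $\pi_k$ activates the $M$ arms with the largest current estimates, breaking ties in favor of smaller arm numbers.

\begin{algorithm}[h]
\caption{Tabular Asynchronous QWI}\label{alg:QWI}
\begin{algorithmic}[1]
\Require $M$, $\gamma$, $\alpha_k$, $\beta_k$, $\varepsilon\in(0,1)$
\State Set all tables and indices to zero.
\For{$k=0,1,2,\ldots$}
\State With probability $1-\varepsilon$, follow $\pi_k$.
\State Otherwise activate a uniform set of $M$ arms.
\State Apply \eqref{eq:Q} and \eqref{eq:lambda} for all $i$ and $z$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Step sizes]\label{as:steps}
The step sizes are deterministic, $\alpha_k\in(0,1]$ is nonincreasing, and $\beta_k\ge0$. Moreover, $\sum\alpha_k=\sum\beta_k=\infty$, $\sum\alpha_k^2<\infty$, and $\beta_k=o(\alpha_k)$.
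\end{assumption}

This covers the schedules used in \cite{Robledo,MARBLE}. The \emph{fast length} of a set of iterations is the sum of its $\alpha_k$, and its \emph{slow length} is the sum of its $\beta_k$.

\section{MARBLE: Model and Switching Networks}

In MARBLE \cite{MARBLE}, the regime $E_k$ is an exogenous finite Markov chain with irreducible, aperiodic transition matrix $H$ and stationary law $\mu$. We take $E_0\sim\mu$. When $E_k=e$, the arms move independently with kernels $p^i_e$ and pay rewards $r^i_e$. The \emph{averaged arm} has kernel $\sum_e\mu(e)p^i_e$ and reward $\sum_e\mu(e)r^i_e$. \emph{Strict MAI} means that every averaged arm is strictly indexable, and $\bar\lambda^i_\star$ then denotes its index. The \emph{memory} of the environment is
\[
\theta_H=\max_e\tfrac12\sum_{e'}|H(e,e')-\mu(e')|.
\]
Thus $\theta_H=0$ exactly when the regimes are i.i.d.

\begin{assumption}[Recurrence]\label{as:rec}
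There are $n$ and $c>0$ such that, after any history, uniformly random activation brings any given arm to any given state within $n$ steps with probability at least $c$.
\end{assumption}

Our negative results hold on instances where the index heuristic itself is exact.

\begin{definition}[Benign instance]
An instance with rational data, $N=2$, and $M=1$ is \emph{benign} if:
\begin{enumerate}
\item Assumption~\ref{as:rec} holds;
\item each arm is strictly indexable in every fixed regime and on average, always with the same indices;
\item the Whittle policy is optimal among all history-dependent policies, and its value $J_\star$ is positive.
\end{enumerate}
\end{definition}

We describe the learning dynamics by the switching networks used for gene regulation \cite{GK}, whose computational power was studied in \cite{BS}.

\begin{definition}[Switching network]
A \emph{network} is a map $W:\{\pm1\}^d\to\mathbb Q^d$, whose values are called \emph{targets}. A pattern $\sigma$ is \emph{compatible} with $x\in\R^d$ if $\sigma_jx_j\ge0$ for all $j$. The dynamics of $W$ are
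\begin{equation}\label{eq:DI}
\dot x+x\in\operatorname{conv}\{W(\sigma):\sigma\text{ compatible with }x\}.
\end{equation}
\end{definition}

Given iterates $x_k$, interpolate them linearly at the slow times $\sum_{l<k}\beta_l$. A \emph{limit path} is a function $x:\R\to\R^d$ obtained as a locally uniform limit of this interpolation under time shifts tending to infinity, as in \cite{BHS}. If the iterates are bounded and have increments $O(\beta_k)$, limit paths are bounded and Lipschitz. By the Arzel\`a--Ascoli theorem, their values are then exactly the limit points of $(x_k)$.

\section{Main Results}

Assumption~\ref{as:steps} is in force throughout. The first theorem is the positive side of the dichotomy. Its case $\theta_H=0$ is essentially the stationary result of \cite{Robledo}.

\begin{theorem}\label{thm:pos}
Suppose Assumption~\ref{as:rec} and strict MAI hold. If arm $i$ has reward bound $R$ and its averaged arm has margin $\kappa$, then almost surely, for every $z$,
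\[
\limsup_{k\to\infty}|\lambda^i_k(z)-\bar\lambda^i_\star(z)|\le\frac{4R\,\theta_H}{\kappa(1-\gamma)^2}.
\]
In particular, if $\theta_H=0$, the indices converge to the averaged Whittle indices.
\end{theorem}

The main theorem treats every remaining latent chain with rational entries.

\begin{theorem}\label{thm:main}
Fix rational $H$, $\gamma$, and $\varepsilon$ with $\theta_H>0$. The following statements hold for Algorithm~\ref{alg:QWI}, with instances that do not depend on the step sizes.
\begin{enumerate}
\item[(i)] \emph{Universality.} From any network $W$ one can compute a benign instance such that, almost surely, every limit path of $(\lambda^1_k)$ satisfies \eqref{eq:DI} almost everywhere.
\item[(ii)] \emph{Almost sure failure.} There is a benign instance on which, almost surely, the indices do not converge and $\pi_k$ changes infinitely often.
\item[(iii)] \emph{Undecidable performance.} Fix $\delta\in(0,1/2)$. Call a benign instance \emph{good} if, almost surely, $\pi_k$ has value at least $(1-\delta)J_\star$ for all large $k$. Call it \emph{bad} if, almost surely, $\pi_k$ has value at most $\delta J_\star$ for all large $k$. No algorithm halts on all benign instances, accepts the good ones, and rejects the bad ones.
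\item[(iv)] \emph{Undecidable convergence.} It is undecidable whether the indices converge almost surely on a given benign instance. The same holds for almost sure convergence to the Whittle indices.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.}
Since exactly one arm is active, the second arm's own actions reveal noisy signs of the first arm's indices. Its later states decide which arm is served. If the environment has memory, these decisions can be correlated with a reward shock of the first arm, and QWI attributes the shock to the action. We tune this bias to equal $W$. We then show that noise removes the solutions of \eqref{eq:DI} that balance on an unstable threshold. This provides a reliable clock and reliable memory bits, on which we run a machine that recovers from every configuration.

Below, $C$ and $c$ are positive deterministic constants that may change from line to line.

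\subsection{Stability and proof of Theorem~\ref{thm:pos}}

Fix an arm and a reference state $z$, and omit both from the notation. Let $\mathcal F_k$ contain all states and actions through time $k$ and the regimes through time $k-1$. Put $\Lambda_k=1+\max_{l\le k}|\lambda_l|$. The following lemma adapts the contraction argument of \cite{Tsitsiklis}.

\begin{lemma}\label{lem:track}
Let Assumption~\ref{as:rec} hold, let $\lambda\mapsto Q^*_\lambda$ be Lipschitz, and suppose that for $k\ge1$
\[
\bigl|\E[Y_k\mid\mathcal F_k]-Q^*_{\lambda_k}(S_k,A_k)\bigr|\le\gamma\|Q_k-Q^*_{\lambda_k}\|+\eta.
\]
Then $\|Q_k-Q^*_{\lambda_k}\|\le\eta/(1-\gamma)+o(\Lambda_k)$ almost surely.
\end{lemma}

\begin{proof}
Induction gives $\|Q_{k+1}\|\le C\Lambda_k$, and hence $|\lambda_{k+1}-\lambda_k|\le C\beta_k\Lambda_k$.

Let $I_l$ indicate a visit to a given pair $(s,a)$ at time $l$. By recurrence and exploration, time splits into blocks of a fixed size, each containing a visit with conditional probability at least $c$. Weight the indicator of this event by the last step size in its block. The compensated series converges because $\sum\alpha_l^2<\infty$. Since $\alpha_l$ is monotone, every sufficiently late interval of fast length at least one satisfies $\sum\alpha_lI_l\ge c'$, for a constant $c'>0$.

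Fix $T$, and consider a window ending at $k$ that consists of $T$ intervals of fast length between one and two. Let $k'$ be its start. Its slow length tends to zero, so $\lambda_l$ varies by $o(\Lambda_k)$ within it. For each entry, define the accumulated noise by $U_{k'}=0$ and
\[
U_{l+1}=(1-\alpha_lI_l)U_l+\alpha_lI_l(Y_l-\E[Y_l\mid\mathcal F_l]).
\]
The series $\sum\alpha_lI_l(Y_l-\E[Y_l\mid\mathcal F_l])/\Lambda_l$ converges almost surely. Each $U_l$ is a sum of its late terms with nondecreasing weights in $[0,\Lambda_k]$. Summation by parts gives $U_l=o(\Lambda_k)$ uniformly in the window.

The table $\Delta_l=Q_l-U_l-Q^*_{\lambda_{k'}}$ therefore satisfies, entrywise,
\[
\Delta_{l+1}=(1-\alpha_lI_l)\Delta_l+\alpha_lI_lu_l,\quad |u_l|\le\gamma\|\Delta_l\|+\eta',
\]
where $\eta'=\eta+o(\Lambda_k)$. The excess $(\|\Delta_l\|-\eta'/(1-\gamma))^+$ is nonincreasing. Over each of the $T$ intervals it contracts by the factor $\gamma+(1-\gamma)e^{-c'}<1$. It starts below $C\Lambda_k$ and $T$ is arbitrary, which proves the lemma.
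\end{proof}

\paragraph{Boundedness}
Apply the lemma with $Q^*=Q^0$ from \eqref{eq:Q0} and $\eta=R$. This gives
\[
|D_k+\lambda_k|\le2R/(1-\gamma)+o(\Lambda_k).
\]
Suppose $\Lambda_k\to\infty$. At a late time when $|\lambda_k|$ sets a strict record, $D_k$ and $\lambda_k$ then have opposite signs, contradicting \eqref{eq:lambda}. So $\Lambda_k$ is bounded. Since $\sum\beta_k=\infty$ and $\beta_k\to0$, it follows that
\begin{equation}\label{eq:bound}
\limsup_k|\lambda_k|\le\frac{2R}{1-\gamma},\qquad\limsup_k\|Q_k\|\le C.
\end{equation}
No indexability was used.

\paragraph{Convergence}
Now let $Q^*$ be the Q-function of the averaged arm, and $V^*_\lambda=\max_aQ^*_\lambda(\cdot,a)$. For every regime $e$, the quantity
\[
r_e(s,a)+\gamma\sum_{s'}p_e(s'\mid s,a)V^*_\lambda(s')
\]
lies within $R/(1-\gamma)$ of $\gamma\lambda^+/(1-\gamma)$. Given $\mathcal F_k$, the law of $E_k$ is $H(E_{k-1},\cdot)$. The lemma thus applies with $\eta=2R\theta_H/(1-\gamma)$, and
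\[
|D_{k+1}-f_z(\lambda_k)|\le4R\theta_H/(1-\gamma)^2+o(1).
\]
Take any interval centered at $\bar\lambda_\star(z)$ whose radius exceeds the claimed bound. Outside it, by \eqref{eq:margin}, $D_{k+1}$ eventually points inward and is bounded away from zero. As $\sum\beta_k=\infty$ and the increments vanish, Theorem~\ref{thm:pos} follows.\hfill$\square$

\subsection{Two arms that realize a network}\label{sec:arms}

Assume from now on that $\theta_H>0$. Two rows of $H$ differ, so there is a rational function $g$ of the regime with $\mu$-mean zero such that $Hg$ is nonconstant. Fix a network $W$ with coordinates $0,\dots,d-1$, and set $\omega=1-\varepsilon$. For $\rho\in\{\pm1\}^d$, define
\[
\widehat W_j(\rho)=\sum_\sigma\bigl(W_j(\sigma)-1\bigr)\prod_{i}\frac{1+\sigma_i\rho_i/\omega}{2}.
\]
If the $\rho_i$ are independent with means $\omega\sigma_i$, then
\begin{equation}\label{eq:unbiased}
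\E\,\widehat W_j(\rho)=W_j(\sigma)-1.
\end{equation}

Let $m$ be a large integer and $L=m+\frac12$. Time is divided into \emph{rounds} of $n_0=(2m+1)d$ steps. Each round consists of one \emph{read} sweep, $m$ \emph{idle} sweeps, and $m$ \emph{write} sweeps, in this order, each of $d$ steps. Write
\[
\zeta_k=2A^1_k-1=1-2A^2_k,
\]
which is a function of either arm's own action.

\paragraph{The register}
Arm 1 starts at $0$ and moves from $j$ to $j+1$ modulo $d$, whatever the action and regime. Its reward is
\[
r^1_e(j,a)=a+Lg(e).
\]
Let $R_1=1+L\|g\|$ and $B=2R_1/(1-\gamma)+2$.

\paragraph{The controller}
The state of arm 2 at time $k$ has four components:
\begin{itemize}
\item the position $k\bmod n_0$, which determines the register's state $j$;
\item the window $(E_{k-n_0},\dots,E_{k-1})$ of recent regimes;
\item a record $\rho\in\{\pm1\}^d$, where the read step at $j$ sets $\rho_j=\zeta_k$;
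\item a command $\xi$, equal to $0$ at read steps and to $\pm1$ otherwise.
\end{itemize}
Only windows that are possible paths of $H$ are allowed. If a new regime cannot follow the stored window, the window is replaced by a fixed possible path ending in that regime. The initial window and record are arbitrary, so in the actual system this replacement can occur only at the first step.

The controller's reward is $-B$ if $\xi\ne0$ and $\zeta_k\ne\xi$, and is zero otherwise. We say that a command is \emph{obeyed} when $\zeta_k=\xi$.

On entering a non-read state, the controller draws a fresh command with mean $\bar\xi$. At idle steps $\bar\xi=0$. For a write step at $j$, take from the window the regime $e_j$ at this round's read of $j$, the regime $e^\circ$ at its last read step, and the latest regime $e$. Let $\ell\ge md$ be the number of transitions from $e^\circ$ to $e$. Let $G$ and $V$ be the mean and variance of $Hg$ under $H^\ell(e^\circ,\cdot)$. Set $\varphi=(Hg(e)-G)/V$ and
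\begin{equation}\label{eq:command}
\bar\xi=\frac{-\rho_j+\bigl[\widehat W_j(\rho)+\rho_j(G-g(e_j))\bigr]\varphi}{m\omega}.
\end{equation}
As $m\to\infty$, $V$ tends uniformly to $\operatorname{Var}_\mu(Hg)>0$, so $\bar\xi=O(1/m)$. By search we find $m$ such that always $V>0$ and $|\bar\xi|\le(1-\gamma)/2$, and such that $m\omega>\gamma/(1-\gamma)$. The instance is thus rational and computable from $W$.

Let $\mathcal R$ be the history through the read sweep, including $e^\circ$. Given $\mathcal R$, we have $\E\varphi=0$ and $\E[\varphi\,Hg(E_{k-1})]=1$. The draw of $\xi_k$ is independent of the transition from $E_{k-1}$ to $E_k$. Hence, at a write step at $j$ and under any policy,
\begin{equation}\label{eq:write}
\begin{aligned}
m\omega\,\E[\xi_k\mid\mathcal R]&=-\rho_j,\\
m\omega\,\E[\xi_kg(E_k)\mid\mathcal R]&=\widehat W_j(\rho)-\rho_jg(e_j).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:benign}
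The instance is benign. The register's Whittle indices equal $1$, and the controller's equal $-B\xi$. Under QWI, the controller's estimates converge almost surely to $-B\xi$, and those at read states are zero at all times.
\end{lemma}

\begin{proof}
Recurrence holds because $H$ is primitive, random actions can produce any record, and both commands have probability at least $1/4$.

The register's action gap is $1-\lambda$. For the controller, let the regime be drawn from any law that depends on its current state. This covers both fixed regimes and the averaged arm. At non-read states the action does not affect the transition, so the gap is $-B\xi-\lambda$.

The best one-step subsidized rewards under the two commands are $\max(-B,\lambda)$ and $\max(0,\lambda-B)$, which differ by at most $|\lambda|$. Under any policy, the expected best reward at a future step therefore lies within $(1-\gamma)|\lambda|/4$ of a number that depends only on $\lambda$ and the position. The myopic policy attains the best reward at every step. So the optimal discounted continuation values after the two actions both lie within $\gamma|\lambda|/4$ of a common number. At a read state this gives $|f_z(\lambda)+\lambda|\le|\lambda|/2$, and the only zero is $0$.

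Disobeying a command costs $B>1$ and changes no transition, so obedience is optimal. Among obedient policies, \eqref{eq:write} shows that the value is an affine function of the expected read signs. The coefficient for a read at time $k$ is at least
\[
\frac{\gamma^k}{2}\Bigl(1-\frac{\gamma}{(1-\gamma)m\omega}\Bigr)>0.
\]
It is therefore optimal to obey and to activate the register at every read. This is the Whittle policy. The shock has mean zero, so $J_\star\ge1$.

The controller's state contains $E_{k-1}$ for $k\ge1$. Relative to $\mathcal F_k$, it is thus an ordinary MDP of the kind just considered. The proof of Theorem~\ref{thm:pos}, with this MDP's Q-function and $\eta=0$, gives convergence of its indices.

Finally, take a read state $z$ as reference. All controller rewards are nonpositive, and each state has an action of reward zero. Induction on \eqref{eq:Q} and \eqref{eq:lambda} shows that $\lambda_k(z)=0$, that $Q^z_k\le0$, and that $Q^z_k$ vanishes on all pairs of reward zero, including both pairs at $z$.
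\end{proof}

\subsection{Limiting dynamics and proof of part (i)}\label{sec:limit}

Write $x_k=\lambda^1_k$, let $D_k$ be the register's vector of gaps, and put $k_n=nn_0$. We can represent exploration by i.i.d.\ signs $\chi_k$ of mean $\omega$, so that $\zeta_k$ is $\chi_k$ times the greedy sign. By \eqref{eq:bound} and Lemma~\ref{lem:benign}, the greedy policy eventually obeys all commands. From then on $\zeta_k=\widehat\zeta_k$, where $\widehat\zeta_k=\zeta_k$ at read steps and $\widehat\zeta_k=\chi_k\xi_k$ otherwise.

\paragraph{Reading and writing}
At the read of $j$ in round $n$, the greedy sign is
\[
\sigma_n(j)=\sgn x_{k_n+j}(j),\qquad\sgn0=1.
\]
The gap $D_k(j)$ changes only on visits to $j$. By \eqref{eq:lambda}, the whole pattern $\sigma_n$ is therefore determined by the history $\mathcal G_n$ preceding the round's first action. Given $\mathcal G_n$, the recorded signs are independent with means $\omega\sigma_n(j)$.

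Sum over the $2m+1$ visits to $j$ in the round. The read contributes $\rho_j$ to $\sum\widehat\zeta_k$ and $\rho_jg(e_j)$ to $\sum\widehat\zeta_kg(E_k)$. The idle steps have mean zero in both sums. Thus \eqref{eq:write} and \eqref{eq:unbiased} give
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\Bigl[\sum\widehat\zeta_k\Bigm|\mathcal G_n\Bigr]&=0,\\
\E\Bigl[\sum\widehat\zeta_kg(E_k)\Bigm|\mathcal G_n\Bigr]&=W_j(\sigma_n)-1.
\end{aligned}
\end{equation}

\paragraph{Fast timescale}
On a visit to $j$, omitting the argument $j$, update \eqref{eq:Q} reads
\begin{equation}\label{eq:step}
D_{k+1}-D_k=\alpha_k\Bigl[\frac{1-x_k-D_k}{2}+\zeta_k\bigl(Lg(E_k)+\Gamma_k\bigr)\Bigr],
\end{equation}
where
\begin{align*}
\Gamma_k={}&\tfrac12(1+x_k)+\gamma\max_aQ^{1,j}_k(j+1,a)\\
&-\tfrac12\bigl(Q^{1,j}_k(j,0)+Q^{1,j}_k(j,1)\bigr).
\end{align*}
Fix a constant $C_0$ strictly above both bounds in \eqref{eq:bound} for the register. Call a time \emph{settled} if its tables and indices are bounded by $C_0$ and the greedy policy obeys all commands. Almost surely all large times are settled.

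In a settled round, $x$, $D$, and $\Gamma$ vary by $O(\alpha_{k_n})$. Freeze them at the start of the round, sum \eqref{eq:step}, and put $\tau_n=L\alpha_{k_n}$. We obtain
\begin{equation}\label{eq:round}
\begin{aligned}
D_{k_{n+1}}={}&D_{k_n}+\tau_n\bigl[W(\sigma_n)-x_{k_n}-D_{k_n}+Z_n\bigr]\\
&+O(\tau_n^2+\tau_n-\tau_{n+1}).
\end{aligned}
\end{equation}
Here
\[
Z_n(j)=\sum\widehat\zeta_k\bigl(g(E_k)+\Gamma_{k_n}(j)/L\bigr)-W_j(\sigma_n)+1
\]
if $k_n$ is settled, and $Z_n=0$ otherwise. By \eqref{eq:moments}, these are uniformly bounded martingale differences. Note that the first identity in \eqref{eq:moments} removes all continuation values from the drift.

Starting from a round after which $\tau_n\le1$, define the moving average
\[
\overline W_{n+1}=(1-\tau_n)\overline W_n+\tau_nW(\sigma_n),
\]
with initial value zero. The difference $\Delta_n=D_{k_n}+x_{k_n}-\overline W_n$ satisfies $\Delta_{n+1}=(1-\tau_n)\Delta_n+o(\tau_n)+\eta_n$, where $\sum\eta_n$ converges almost surely. Since $\sum\tau_n=\infty$, it tends to zero. Therefore
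\begin{equation}\label{eq:track}
D_k=\overline W_n-x_k+o(1)\quad\text{for $k$ in round $n$}.
\end{equation}

\paragraph{Slow timescale}
Fix a limit path and a time $t$, and let $\mathcal W$ be the convex hull in \eqref{eq:DI} at $x(t)$. For small $\eta>0$ and far along the defining subsequence, all rounds within slow distance $\eta$ of $t$ have patterns compatible with $x(t)$. The fast length of $[t-\eta,t]$ tends to infinity, so $\overline W_n$ is within $o(1)$ of $\mathcal W$ on $[t,t+\eta]$. By \eqref{eq:lambda} and \eqref{eq:track}, the quotient $(x(t+\eta)-x(t))/\eta$ is within $O(\eta)$ of $\mathcal W-x(t)$. Letting $\eta\downarrow0$ at points of differentiability proves part (i).\hfill$\square$

\subsection{Noise resolves unstable ties}\label{sec:ties}

By Kakutani's theorem, \eqref{eq:DI} always has an equilibrium, so the inclusion alone cannot prove part (ii). The next lemma restricts the solutions that QWI can follow.

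\begin{lemma}\label{lem:ties}
Almost surely, the following holds for every limit path, open interval $J$, and set $\mathcal J$ of coordinates. Suppose that on $J$ each $j\in\mathcal J$ satisfies $x_j\le0$, and that $W_j(\sigma)=1$ for every compatible $\sigma$ with $\sigma_j=1$. Then \eqref{eq:DI} holds almost everywhere on $J$ using only patterns with $\sigma_j=-1$ for all $j\in\mathcal J$.
\end{lemma}

\begin{proof}
Fix $j$ and omit it from $x$, $D$, and $Z$. Call a time $k$ in round $n$ \emph{regular} if it is settled, $x_k\le1/4$, and either $\sigma_n(j)=-1$ or $W_j(\sigma_n)=1$. An \emph{attempt} starts at time $k$ if $x_{k-1}<0\le x_k$. By \eqref{eq:lambda}, then $D_k>0$. The attempt \emph{fails} if $x$ becomes negative again before any time that is irregular or has $D\ge1/4$. At failure, $D<0$.

\emph{Step 1: failed attempts are short.} Consider complete rounds $n,\dots,n'-1$ of an attempt, during which all times are regular, $x\ge0$, and $D<1/4$. The drift in \eqref{eq:round} is at least $1/2$. For $n$ beyond a deterministic threshold, the quadratic error can be absorbed in this drift, and the other error telescopes. Hence
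\begin{equation}\label{eq:walk}
D_{k_{n'}}\ge D_{k_n}-C\tau_n+\sum_{l=n}^{n'-1}\tau_l\bigl(\tfrac14+Z_l\bigr).
\end{equation}
Let $\tau\ge\tau_n$. Since the $Z_l$ are bounded and $\tau_l\le\tau$, Hoeffding's lemma shows that $\exp(-(c/\tau)\sum\tau_l(\frac18+Z_l))$ is a supermartingale for small $c$. The maximal inequality gives
\begin{equation}\label{eq:max}
\Prob\Bigl[\inf_{n'}\sum_{l=n}^{n'-1}\tau_l\bigl(\tfrac18+Z_l\bigr)\le-y\tau\Bigm|\mathcal G_n\Bigr]\le e^{-cy}.
\end{equation}
For an attempt starting at $k$, take $\tau=L\alpha_k$. Its first and last partial rounds change $D$ by at most $C\tau$. By \eqref{eq:walk} and \eqref{eq:max}, the conditional probability that it fails with fast length greater than $y\alpha_k$ is at most $Ce^{-cy}$.

\emph{Step 2: an attempt fails with probability at most $1-c$.} Fix a large integer $K$. With probability at least $(\varepsilon/2)^{(K+1)n_0}$, exploration makes $\zeta_l(Lg(E_l)+\Gamma_l)\ge0$ at every visit to $j$ in the rest of the current round and in the next $K$ rounds. While times are regular and $D<1/4$, each such visit increases $D$ by at least $\alpha_l/4$, by \eqref{eq:step}. So the attempt cannot fail during these rounds. Afterwards, either failure is already excluded, or the next round $n$ starts with $x\ge0$ and $D\ge K\tau_n/2$. For $K$ large enough, \eqref{eq:walk} and \eqref{eq:max} with $\tau=\tau_n$ bound the probability of a later failure by $1/2$.

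\emph{Step 3: summability.} Among the attempts starting at or after $k$, let $T_k$ be the total fast length of those preceding the first one that does not fail. By Steps 1 and 2, the contribution of the $r$th attempt has $L^2$ norm at most $C\alpha_k(1-c)^{(r-1)/2}$. Thus $\E T_k^2\le C\alpha_k^2$ for large $k$. Since $\sum\alpha_k^2<\infty$, we get $T_k\to0$ almost surely.

\emph{Step 4: limit paths.} Fix a sample path on which \eqref{eq:track} holds, all large times are settled, and $T_k\to0$ for every $j$. Take $j\in\mathcal J$ and a compact subinterval of $J$. Far along the defining subsequence, all corresponding times are regular and $x_k\le o(1)$.

None of these times has both $x_k\ge0$ and $D_k\ge1/4$. Indeed, while $x\ge0$, the average $\overline W_n(j)$ moves toward $1$. By \eqref{eq:track}, $D$ would remain above $1/8$ for a further fixed stretch of slow time inside $J$, making the limit path positive there.

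For the same reason, each sojourn of $x$ in $[0,\infty)$ has bounded fast length, and every attempt starting in the subinterval fails. Discard a possible initial sojourn, whose slow length is $o(1)$. Since $T_k\to0$ and $\alpha_k$ is monotone, the remaining rounds with $\sigma_n(j)=1$ have $\sum\tau_n=o(1)$. They contribute $o(1)$ to $\overline W_n$. The slow-timescale argument above therefore applies with these rounds omitted for all $j\in\mathcal J$.
\end{proof}

\subsection{A clock and proof of part (ii)}

\paragraph{Programs}
A \emph{program} on real variables $y$ is a finite decision tree. Its tests have the form $\ell(y)\ge0$ with $\ell$ rational and affine, and its leaves give rational targets for $y$. It defines a network with one coordinate for each variable and one for each test, except that a test $y_i\ge0$ uses the coordinate $y_i$ itself. Given $\sigma$, follow the tree with these answers to a target $P(\sigma)$ for $y$. Give the coordinate of test $\ell$ the target $\ell(P(\sigma))$.

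On a limit path, the difference $\Delta$ between that coordinate and $\ell(y)$ satisfies $\dot\Delta=-\Delta$. It is bounded on all of $\R$, so it vanishes. Hence $\dot y+y$ is a convex combination of the leaves reachable when tests holding with equality are answered arbitrarily. For example, a program that locates $y$ in a fine grid approximates any continuous vector field on a cube.

\paragraph{The clock}
Take two variables $h$ and $\psi$. The target of $\psi$ is $\sgn h$, and that of $h$ is
\[
\begin{cases}
-1&\text{if }\psi\ge-1/4,\\
\sgn h&\text{if }-1/2\le\psi<-1/4,\\
+1&\text{if }\psi<-1/2.
\end{cases}
\]
On every limit path, boundedness on $\R$ gives $|h|,|\psi|\le1$.

\begin{lemma}\label{lem:clock}
For any program containing the clock, almost surely every limit path splits $\R$ into alternating open phases with $h>0$ and $h<0$, separated by single points. Each phase lasts at least $1/8$, and two consecutive phases last less than $\log32$.
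\end{lemma}

\begin{proof}
We first show that $h$ cannot vanish on an open interval. Suppose it does. If $\psi>-1/4$ somewhere in the interval, then $\dot h=-1$ nearby, a contradiction. If $\psi\equiv-1/4$, the target of $h$ never exceeds that of $\psi$, so $\dot h\le-1/4$, again a contradiction. Otherwise $\psi<-1/4$ on a subinterval. There Lemma~\ref{lem:ties} applies to $h$ and gives $\dot\psi=-1-\psi$. It also gives $\dot h=\pm1$ wherever $\psi\ne-1/2$. Hence $\psi\equiv-1/2$, which contradicts its differential equation.

While $h>0$, we have $\dot\psi=1-\psi$, and $h$ cannot decrease until $\psi$ reaches $-1/4$. This takes time at most $\log(8/5)$. Within a further time $\log2$, $h$ crosses zero transversally, with $\psi>-1/4$. Similarly, a negative phase ends within time $\log4+\log2$ by a transversal crossing with $\psi<-1/2$. As $|\dot\psi|\le2$, successive crossings are at least $1/8$ apart. Since $h$ is nonzero at arbitrarily negative times, these phases cover the whole line.
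\end{proof}

Realize the clock by the instance of Section~\ref{sec:arms}. Almost surely, the index corresponding to $h$ has both positive and negative limit points. The greedy action at its read step therefore changes infinitely often. This proves part (ii).\hfill$\square$

\subsection{A computation that recovers from every state}

Let $\mathsf T$ be a Turing machine with possible outputs $\pm1$, run on blank input. We have no control over the state in which the early iterations leave QWI. We therefore first embed $\mathsf T$ in a machine that works from an arbitrary configuration, following the recursive method of \cite{Hooper,KO,SMART}.

\paragraph{The stack machine}
The machine has finitely many infinite stacks over an alphabet of $q$ symbols. Its control state is the top symbol of one of them. A step reads the top symbols, pops at most one symbol from each stack, and pushes a bounded word on each. Unexpected symbols are read as a default symbol of the stack concerned.

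Nested copies of $\mathsf T$ are kept on two tape stacks and a state stack. To \emph{open} a copy, push its initial state and two tape separators. The copy treats the separators as unexplored blank tape and never removes them. To \emph{advance}, perform one step of the top copy and record the changes on a log stack. If that copy halts, the machine \emph{signals} its output. To \emph{undo}, pop the log and reverse the recorded changes. To \emph{close}, pop the state and the separators. On malformed contents, these operations may act arbitrarily on these four stacks, but they affect no others.

Two further stacks $X_0,X_1$ hold tokens $\bullet$ and markers $\#$. Write $|X_i|\le\infty$ for the number of tokens above the first marker. For $i\in\{0,1\}$, procedure $\mathsf P(i)$ is:
\begin{enumerate}
\item Push $\#$ on $X_{1-i}$ and open a copy.
\item While the top of $X_i$ is $\bullet$: pop it, advance, call $\mathsf P(1-i)$, and push $\bullet$ on $X_{1-i}$.
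\item While the top of $X_{1-i}$ is $\bullet$: pop it, undo, call $\mathsf P(1-i)$, and push $\bullet$ on $X_i$.
\item Pop $X_{1-i}$, close the copy, and return.
\end{enumerate}
A call stack records whether to resume in line 2 or line 3, and each call or return flips $i$. This stack is infinite, so there is always a caller. The \emph{initial configuration} is the entry of $\mathsf P(0)$, with $X_0$ consisting only of tokens and all other stacks eventually constant.

\begin{lemma}\label{lem:machine}
If $\mathsf T$ halts, there is $n_\star$ such that the machine signals within $n_\star$ steps from every configuration. From the initial configuration, its first signal is the output of $\mathsf T$.
\end{lemma}

\begin{proof}
The \emph{size} of a call to $\mathsf P(i)$ is $|X_i|$ at entry. A call of finite size $r$ makes calls of sizes $0,\dots,r-1$ and then $r-1,\dots,0$. By induction, it either signals or returns with all stacks restored. Suppose $\mathsf T$ halts after $n\ge1$ steps. A call of size at least $n$, possibly infinite, then signals, at the latest when its own copy has advanced $n$ times. Its first signal comes from a properly opened copy, so it is correct. This proves the second assertion.

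Suppose some run never signals. Every call made during it has size less than $n$ and restores the stacks. The loops of the invocation active at the start must end, because line 2 makes calls of increasing sizes and line 3 makes calls of decreasing finite sizes. That invocation therefore returns. So does its caller, and so on indefinitely.

Suppose one of these invocations $\mathsf P(i)$ returns with $|X_i|=r$. Whether its caller resumes in line 2 or line 3, the caller pushes one additional token and then transfers all tokens from $X_i$ to $X_{1-i}$. It thus returns with $|X_{1-i}|\ge r+1$. If $r\ge1$, it also makes a call of size at least $r-1$ in line 3. Call sizes are therefore unbounded, a contradiction.

Finally, the configurations that run for a given number of steps without a signal form a decreasing sequence of closed subsets of a compact product space. Their intersection is empty, so one of them is empty.
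\end{proof}

\paragraph{Encoding}
Pushing the symbol $i\in\{0,\dots,q-1\}$ is represented by
\[
y\mapsto(2i+1+y)/(2q+1),
\]
and popping by the inverse map. The images $I_i$ of $[0,1]$ are disjoint closed intervals in $(0,1)$. The code of an infinite stack lies in the interior of the interval of its top symbol, and the initial codes $y^\circ$ are rational.

Conversely, decode any real number by popping for as long as the value lies in some $I_i$, and then padding with zeros. If every stack value lies in some $I_i$, a machine step is an affine map that commutes with this decoding.

We use homogeneous coordinates $v=(v_0,\,v_0y,\,v_{\rm ans})$. Here $v_0$ is a unit, $y$ lists the stack values, and the sign of $v_{\rm ans}$ stores the answer. A machine step is then linear and leaves $v_0$ and $v_{\rm ans}$ unchanged.

\paragraph{The program}
The variables are the clock, the vector $v$, a copy $w$ of it, some output variables, and one \emph{latch} for each of these comparisons:
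\begin{itemize}
\item each stack coordinate against $v_0$ times each endpoint of each $I_i$;
\item $v_0$ against $1$, and $v_0$ against $2^{-10}$.
\end{itemize}
To \emph{drive} a variable $u$ to a value $u'$ means to give it the target $1000\sgn(u'-u)$. The output variables always have target $\sgn v_{\rm ans}$. The other targets depend on the clock.

\emph{When $h\ge0$:} give $v$ the target $0$, drive $w$ to $v$, and drive each latch to $\pm1$ according to its comparison.

\emph{When $h<0$:} give $w$ the target $0$, and give each latch $b$ the target $\sgn b$. Drive $v$ to $\Phi(w)$, clipped coordinatewise to $[-32,32]$. The signs of the latches select $\Phi$ as follows.
\begin{itemize}
\item If they report $v_0<2^{-10}$, or do not place every stack value in exactly one $I_i$, then $\Phi=(1,y^\circ,1)$.
\item Otherwise, if the reported top symbols produce a signal $a$, then $\Phi=(1,y^\circ,a)$.
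\item Otherwise, $\Phi$ is the linear map of the machine step, multiplied by $32$ if the latches report $v_0<1$.
\end{itemize}
The first two cases are called \emph{resets}. All branches, including the clipping, use finitely many rational affine tests. This is therefore a program, and it is computable from $\mathsf T$ whether or not $\mathsf T$ halts.

\begin{lemma}\label{lem:compute}
If $\mathsf T$ halts with output $a$, then almost surely every limit path has $a\,v_{\rm ans}>0$ at all times. Hence the output indices converge almost surely to $a$.
\end{lemma}

\begin{proof}
A coordinate of $v$ outside $[-32,32]$ decays at least exponentially. Boundedness on $\R$ therefore gives $\|v\|\le32$. The same argument gives $\|w\|\le32$ and $|b|\le1$ for each latch.

Suppose a variable is driven to a moving value whose size and speed are at most $32$. Their distance is at most $64$ and decreases at rate at least $936$ while positive. By Lemma~\ref{lem:clock}, it reaches zero within the phase and stays there.

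Consider a \emph{cycle}, consisting of a positive phase and the following negative phase. In the positive phase $\dot v=-v$, so the homogeneous comparisons do not change. At its end, $w=v$. Each latch whose comparison was strict and constant throughout the phase holds the correct sign.

In the negative phase, a nonzero latch keeps its sign. A latch cannot vanish on an interval, since Lemma~\ref{lem:ties} would give $\dot b=-1$ there. Thus every latch has a constant, nonzero sign throughout the open phase, even if its comparison was a tie. One map $\Phi$ is used during the entire phase, while $\dot w=-w$. The cycle therefore sends $v$ to the clipped value of $\Phi(e^{-P}v)$, where $P<\log32$ is its length.

In a cycle without reset, the reports imply that $v_0>0$ and that each stack value lies in its reported closed interval. The factor $32$ is applied only if the unit has fallen to at most $1$. Clipping thus affects neither the unit nor the stack coordinates, and the decoded configuration makes exactly one machine step. By Lemma~\ref{lem:machine}, a reset occurs within $n_\star+1$ cycles of any given cycle.

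After a reset, the stacks hold exact codes, so their comparisons are strict. Also, $v_0\ge1/32$ at the start of every later cycle. Indeed, a unit below $1$ is multiplied by $32e^{-P}\ge1$, while a unit of at least $1$ shrinks by a factor less than $32$. Hence $v_0>2^{-10}$ throughout each positive phase, and resets of the first kind never recur.

By Lemma~\ref{lem:machine}, all subsequent resets write the correct answer $a$. Once this has happened, decay, positive scaling, and clipping preserve the sign of $v_{\rm ans}$, as does driving it to a value of the same sign. Thus $a\,v_{\rm ans}>0$ from $2n_\star+2$ cycles after any given cycle onward. The path extends infinitely into the past, so this holds at all times. Each output variable is then a bounded solution of $\dot u=a-u$ on $\R$, and equals $a$.
\end{proof}

\subsection{Proof of parts (iii) and (iv)}

\paragraph{Performance}
Choose $d'$ with $\gamma^{d'}\le\delta/2$. Use $d'$ output variables and place them first among the register's states. Let $\mathcal I(\mathsf T)$ be the resulting benign instance.

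For an obedient policy, the value is the expected discounted number of register activations, and the greedy policy is eventually obedient. In particular,
\[
(1-\gamma^{d'})/(1-\gamma)\le J_\star\le1/(1-\gamma).
\]
If $\mathsf T$ outputs $1$, Lemma~\ref{lem:compute} shows that $\pi_k$ eventually activates the register in each of the first $d'$ steps. Its value is then at least $(1-\delta)J_\star$, so $\mathcal I(\mathsf T)$ is good. If $\mathsf T$ outputs $-1$, then $\pi_k$ eventually activates it in none of these steps. Its value is at most $\gamma^{d'}/(1-\gamma)\le\delta J_\star$, so $\mathcal I(\mathsf T)$ is bad.

Suppose a separating algorithm exists. By Kleene's recursion theorem, a machine can use its own description. There is thus a machine $\mathsf T$ that constructs $\mathcal I(\mathsf T)$, runs the algorithm on it, and outputs $-1$ on acceptance and $1$ on rejection. This machine halts, and the algorithm is wrong on $\mathcal I(\mathsf T)$. This proves part (iii).

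\paragraph{Convergence}
Let $W$ be the network for $\mathsf T$, so that coordinate $0$ is an output. Add a stopping coordinate $x_*$ and define
\[
W'(\sigma,\sigma_*)=
\begin{cases}
(W(\sigma),W_0(\sigma))&\text{if }\sigma_*=-1,\\
(1,\dots,1)&\text{if }\sigma_*=1.
\end{cases}
\]
Let $\mathcal I'(\mathsf T)$ be the benign instance realizing $W'$.

Suppose $\mathsf T$ outputs $1$. If $\limsup_kx_k(*)\le0$, every limit path has $x_*\le0$ on $\R$. Lemma~\ref{lem:ties} removes all patterns with $\sigma_*=1$. It also applies jointly to $x_*$ and the clock or a latch, since all targets are $1$ when $\sigma_*=1$. The proofs of Lemmas~\ref{lem:clock} and \ref{lem:compute} then give $v_{\rm ans}>0$ and hence $x_*\equiv1$, a contradiction.

So, almost surely, $x_k(*)>2\eta$ infinitely often for some random $\eta\in(0,1/4)$. There are only finitely many downcrossings from $2\eta$ to $\eta$. Otherwise some limit path would start at $2\eta$ and stay in $[\eta,2\eta]$ for a positive time, although $\dot x_*=1-x_*>0$ there. Eventually, therefore, every round has $\sigma_*=1$, and all register indices converge to $1$. By Lemma~\ref{lem:benign}, QWI converges almost surely to the Whittle indices.

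Suppose instead that $\mathsf T$ outputs $-1$. Let $\Prob'$ be the law of the modified process that always uses greedy sign $-1$ when reading the stopping coordinate, with exploration unchanged. Lemmas~\ref{lem:track} and \ref{lem:benign} use only that actions are nonanticipating and include $\varepsilon$-exploration. The analysis of Sections~\ref{sec:limit} and \ref{sec:ties} therefore applies under $\Prob'$, with the network $(W,W_0)$. Thus, $\Prob'$-almost surely, the clock oscillates and $x_k(*)\to-1$.

Let $\Omega_k$ be the event that the clock does not converge and that $x_l(*)<0$ for all $l\ge k$. Then $\Prob'[\Omega_k]>0$ for some $k$. On $\Omega_k$, the original and modified processes have identical transition probabilities from time $k$ on. Before time $k$, their action probabilities differ by a factor of at most $2/\varepsilon$ per step. Hence
\[
\Prob[\Omega_k]\ge(\varepsilon/2)^k\,\Prob'[\Omega_k]>0,
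\]
and QWI fails to converge with positive probability.

The recursion-theorem argument, applied to $\mathcal I'(\mathsf T)$, now proves both assertions of part (iv). This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{The Two-Mode Case}

The recommender example of \cite{MARBLE} has two latent modes. If their switching probabilities are $p,q\in(0,1)$, then
\[
\theta_H=|1-p-q|\,\frac{\max(p,q)}{p+q}.
\]
For rational parameters, asynchronous QWI therefore converges almost surely on every recurrent instance satisfying strict MAI if and only if $p+q=1$. Off this line, all four conclusions of Theorem~\ref{thm:main} hold, however fast the modes mix.

These are worst-case statements. The controller has a large, purpose-built state space, and the register's reward shock must grow as $\theta_H$ decreases, as Theorem~\ref{thm:pos} requires. For a fixed instance, the same theorem guarantees the correct ranking whenever the averaged indices are separated by more than the sum of their error bounds. The results do not conflict with \cite{MARBLE}, where both actions are updated at every iteration and the correlation used in \eqref{eq:write} is absent.

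\section{Conclusion}

We determined for which latent chains asynchronous QWI has a general convergence guarantee in MARBLE. Strict average indexability suffices when the regimes are independent. With any memory, two arms can program the learning dynamics, and both convergence and the quality of the learned policy become undecidable, even though the Whittle policy is optimal and the indices are the same in every regime. It remains open whether the same phenomena occur with identical arms, and whether the positive-probability failure in the proof of part (iv) can be made almost sure, as it is in parts (ii) and (iii).

\end{document}
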